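# Arithmetic of the Leak: The Width of Exact Lottery Tickets in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) for Spiking Neural Networks (SNNs) asks for a sub-network of a random network that emits the same spikes as a given target. Yao et al. obtained such a sub-network at polynomial width, one input at a time, under a density assumption on membrane potentials. We study how far this extends to all inputs. The answer depends on the number theory of the decay factor $\beta$. For targets with $N$ neurons per layer and $T\ge C\log^2N$ timesteps, every transcendental $\beta$ forces width $\Omega(N^3T)$. This is a factor $N$ more than counting functions can prove, and it is tight up to one logarithm for almost every $\beta$. Polynomial width suffices if and only if $\beta$ is algebraic or has finite transcendence type. For a residual set of decay factors, targets of constant size need width exponential in $T$, for infinitely many $T$. The lower bounds allow arbitrary masks. With $O(\log T)$ random layers per target layer in place of two, polynomial width suffices for every $\beta$.

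## 1 Introduction

Spiking Neural Networks (SNNs) exchange binary spikes and store their past in membrane potentials, which decay by a factor $\beta$ at every timestep. Because their outputs are discrete, one can ask a pruned SNN to reproduce another network with no error at all.

The Lottery Ticket Hypothesis [2], in its strong form (SLTH) [3, 4], says that pruning a sufficiently wide random network can replace training. Yao et al. [1] proved a spiking version. They replace each of the $L$ layers of a target of width $N$ by a random *virtual layer* of $k$ neurons followed by a random layer of $N$ neurons. Their Theorem 4.3 gives identical outputs over $T$ timesteps, with probability $1-\delta$, at width $k=O(N^4LT\delta^{-1}\log(NL/\delta))$. That theorem treats one input and assumes that membrane potentials have bounded density near the threshold. The informal version of the theorem asks for more: any target, and a supremum over inputs.

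We study the width needed for this uniform guarantee. A lower bound faces two obstacles. First, there are only $2^{O(N^3T)}$ functionally distinct target layers, while there are $2^{2kN}$ masks. Comparing these numbers cannot give more than $k=\Omega(N^2T)$. Second, a mask need not make the virtual neurons copy the inputs. It may turn them into nonlinear features with memory, so it is not enough to show that the target's weights need many bits.

We overcome both obstacles with a target that forces every exact ticket to evaluate a chosen integer polynomial at $\beta$. Let $2^{-\Phi_\beta(d,b)}$ be the smallest nonzero value of $|P(\beta)|$ over integer polynomials of degree less than $d$ with $b$-bit coefficients.

**Informal version of Theorem 4.6.** For large $N$ and $T\ge C\log^2N$, the width $k_\beta(N,T)$ needed to reproduce an arbitrary target layer on all inputs satisfies
$$
\min\Big\{cN\,\Phi_\beta(cNT,\,cN),\ 2^{cT/\log N}\Big\}\ \le\ k_\beta(N,T)\ \le\ CN\,\Phi_\beta\big(CNT,\,CN\log(NT)\big).
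$$

Our contributions are the following.

- We show that an arbitrarily pruned random layer acts additively on suitably encoded blocks of spikes (Section 3).
- We bound the width from both sides in terms of $\Phi_\beta$, with no assumption on membrane potentials (Section 4).
- We deduce the lower bound $\Omega(N^3T)$ for every transcendental $\beta$, including the usual choice $e^{-1/\tau}$ with rational $\tau$. We also characterize the decay factors that admit polynomial width (Section 5).
- We prove that logarithmic depth restores polynomial width for every $\beta$, which gives an exponential depth separation (Section 6).

## 2 Related Work

**Strong lottery tickets.** Malach et al. [4] proved SLTH for ReLU networks. Pensia et al. [5] and Orseau et al. [6] reduced the overhead to a logarithm, the former through Lueker's subset-sum theorem [7]. Kumar and Natale [8] obtain exact tickets when the target's weights have a prescribed finite precision. The lower bounds for unrestricted weight pruning in [5, 9] compare the number of masks with the number of distinguishable targets. Stronger bounds are known when only whole neurons may be pruned [4, 10]. Our lower bounds exceed the counting bound without restricting the masks. Our upper bound combines standard tools: the copying neuron of [1], the subset-sum construction of [5], and a Cramer's rule argument as in [13].

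**Exact representation and precision.** Nguyen et al. [11] study the expressivity of discrete-time SNNs. Hundrieser et al. [12] represent spike-train maps exactly in a related continuous-time model. Boolean gates and the isolation of the $j$-th spike, which we use in Section 6, appear in their work. The weight size needed by a single threshold gate is classical [13, 14]. Forcing arithmetic through sign conditions is the idea behind Håstad's lower bound [14] and Mnëv's universality theorem [15]. Here the arithmetic must be forced through an unknown layer of neurons with memory. The function $\Phi_\beta$ is the classical transcendence measure [16, 17], and we claim no new estimate for it.

## 3 Block Modeling for Pruned Spiking Neurons

**Leaky Integrate-and-Fire (LIF) networks.** We use the model of [1] with zero reset and zero initial state. Fix $\beta,u_{th}\in(0,1)$. A neuron with weights $w$ and inputs $s^t\in\{0,1\}^N$ has potential
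$$u^t=h^{t-1}+w\cdot s^t,\qquad h^0=0 .$$
If $u^t\ge u_{th}$, it fires and $h^t=0$. Otherwise $h^t=\beta u^t$. Since $h^t<u_{th}$, a neuron never fires at a *silent* step, meaning a step without input spikes.

A *target* has $L$ layers with weight matrices in $[-1/\sqrt N,1/\sqrt N]^{N\times N}$. For each target layer, the *large network* has two LIF layers with weights $V\in\mathbb R^{k\times N}$ and $\tilde W\in\mathbb R^{N\times k}$. All their entries are independent and uniform on $[-1,1]$. Pruning replaces these matrices by $V\odot A$ and $\tilde W\odot B$, for arbitrary binary masks $A,B$.

The pruned network is an *exact ticket* if its output spikes equal the target's on every input in $\{0,1\}^{N\times T}$. Let $k_\beta(N,T)$ be the least $k$ for which each one-layer target has an exact ticket with probability at least $1/2$.

Logarithms are to base 2. Positive constants $c,C$ may change between statements. They depend only on $u_{th}$ and on a compact subinterval of $(0,1)$ containing $\beta$. Constants $C_\beta$ may also depend on $\beta$ itself. Appendix A lists the notation.

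**Definition 3.1 (Transcendence Measure).** $\Phi_\beta(d,b)$ is the maximum of $\log(1/|P(\beta)|)$ over $P\in\mathbb Z[z]$ with $P(\beta)\ne0$, $\deg P<d$, and all coefficients less than $2^b$ in absolute value.

This function is nondecreasing in both arguments. For integer $d$, the polynomial $z^{d-1}$ gives
$$\Phi_\beta(d,b)\ge(d-1)\log(1/\beta).\tag{1}$$

**Block modeling.** After a long silence, a virtual neuron has almost forgotten its past. The small remainder can still change a spike if the potential later comes close to the threshold, and a mask can be chosen to make this happen. We therefore give each input many encodings that the target cannot distinguish, so that no mask spoils all of them.

Group the inputs into $\lfloor N/3\rfloor$ triples, called *channels*. Leftover inputs will never spike. Our target neurons have weights $(w_i,w_i,-w_i)$ on channel $i$, and we call $w_i$ the weight of the channel.

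**Definition 3.2 (Blocks and Encodings).** Fix $\ell\ge1$. A *block* $X$ is a binary matrix with one row per channel and at most $\ell$ columns, indexed by time. An *encoding* of $X$ replaces each entry $0$ by one of $000,101,011$ and each entry $1$ by one of $100,010,111$. An encoding is *stable* for $(V,A)$ if every virtual neuron, run on it from state zero, satisfies at every step
$$|u^t-u_{th}|>\epsilon:=N\beta^\ell/(1-\beta).$$

Under every encoding, channel $i$ contributes exactly $w_iX_{it}$ to the target at step $t$.

**Lemma 3.3 (Stable Encoding).** Let $N\ge C$, $\ell\ge C\log^2N$ and $k\le2^{c\ell/\log N}$. Fix at most $N^2\ell$ blocks. With probability at least $1-\beta^{\ell/2}$ over $V$, for every mask $A$, each of these blocks has a stable encoding.

Fix an output neuron $o$ and a stable encoding of each block. Suppose $X$ has $m$ columns, and let $z^1,\dots,z^m\in\{0,1\}^k$ be the spikes of the virtual layer on its encoding, starting from state zero. Define
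$$F(X)=\sum_{t\le m}\beta^{m-t}(\tilde W\odot B)_o\cdot z^t,\qquad \hat F(X)=\sum_{t\le m}\sum_i\beta^{m-t}w_iX_{it}.$$

**Lemma 3.4 (Block Superposition).** Let the input consist of the chosen encodings of blocks $X_j$, where $X_j$ ends at time $T-a_j$. Suppose that it is silent elsewhere, with at least $\ell$ silent steps between consecutive blocks. If neuron $o$ does not fire before time $T$, then its potential at time $T$ is $\sum_j\beta^{a_j}F(X_j)$. The same holds for the target neuron with $\hat F$ in place of $F$.

Both lemmas are proved in Appendix B. They impose no linearity within a block. That will be forced by the target.

## 4 Proving Width Bounds for Spiking Neural Networks

The proof has six steps, four for the lower bound and two for the upper bound. Details are in Appendix C.

**Lower bound.** Put
$$n=\lfloor N/40\rfloor,\qquad \ell=\lfloor T/11\rfloor,\qquad d=n\ell,\qquad \Phi=\Phi_\beta(d,n).$$
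In Steps 1–4 we assume $N\ge C$, $T\ge C\log^2N$ and $k\le 2^{cT/\log N}$. The constants are chosen so that Lemma 3.3 applies and
$$\beta^{-\ell}\ge\max\{37d^2,\ k\}.\tag{2}$$

*Step 1: Store a computation in the target.* Take $P$ attaining $\Phi$, with its sign chosen so that $P(\beta)=2^{-\Phi}$. Write $P=\sum_{j=0}^{n-1}2^jD_j$, where each $D_j$ has degree less than $d$ and coefficients in $\{-1,0,1\}$. Define
$$\rho_0=0,\qquad \rho_{j+1}=\tfrac12\big(\rho_j+D_j(\beta)\big),\qquad y_i=\beta^{i\ell}\rho_n .$$
Then $\rho_n=2^{-n-\Phi}$. The *generators* are the following $4n$ numbers, listed with any repetitions:
$$\pm\beta^{i\ell}\ \ (0\le i<n),\qquad \rho_1,\dots,\rho_n,\qquad y_1,\dots,y_n .$$

All $N$ target neurons are identical. Let $(\sigma_1,\sigma_2,\sigma_3)=(1,-1,-1)$. The channel weights are as follows.

- For $\nu=1,2,3$, *bank* $\nu$ has one channel of weight $\lambda\sigma_\nu\beta^{-3\nu\ell}x$ for each generator $x$.
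- There are $\lceil\sqrt N\rceil$ *trigger* channels of weight $u_{th}/\lceil\sqrt N\rceil$.
- One *offset* channel has weight $-\lambda\beta^\ell y_n$.

This uses $12n+\lceil\sqrt N\rceil+1\le\lfloor N/3\rfloor$ channels. All other weights are zero. Choose $\lambda>0$ so small that all weights lie in $[-1/\sqrt N,1/\sqrt N]$ and the absolute bank weights sum to less than $(1-\beta)u_{th}$. The banks alone then never make the target fire.

*Step 2: Probe the ticket.* Let $\mathcal V$ consist of $0$, the generators, the powers $\beta^t$ for $0\le t<d$, and the numbers $\rho_j+D(\beta)$, where $0\le j<n$ and $D$ is a truncation of $D_j$.

Each nonzero $\xi\in\mathcal V$ is a sum of terms $x\beta^a$ over distinct pairs consisting of a generator $x$ and a lag $0\le a<\ell$. Fix one such sum, using the single term $x\beta^0$ when $\xi$ equals a generator $x$. For each term, place a $1$ on the channel of $x$ in bank $\nu$, at $a$ steps before the last column. This gives a block $X_\nu(\xi)$ with
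$$\hat F(X_\nu(\xi))=\lambda\sigma_\nu\beta^{-3\nu\ell}\xi .$$
Blocks of generators are taken to have one column.

Let $\Theta_+$ be the one-column block activating the trigger channels, and let $\Theta_-$ also activate the offset channel. There are at most $3(4n+d+nd)+2\le N^2\ell$ blocks in total.

A *probe* is specified by $\xi_1,\xi_2,\xi_3\in\mathcal V$, integers $0\le a_1,a_2,a_3\le\ell$, and a sign. It contains $\Theta_\pm$ at time $T$. For each $\xi_\nu\neq0$, it also contains $X_\nu(\xi_\nu)$ ending at time $T-3\nu\ell-a_\nu$.

For the next two lemmas, suppose that $(A,B)$ gives an exact ticket and that a stable encoding of every block has been fixed. Fix an output neuron $o$. Put $g_\nu(\xi)=\beta^{3\nu\ell}F(X_\nu(\xi))$, $g_\nu(0)=0$, and $g=g_1$. The ticket's *resolution* is $\Delta=F(\Theta_+)-F(\Theta_-)$.

**Lemma 4.1 (Forced Arithmetic).** We have $\Delta>0$. For $\xi,\xi',\xi''\in\mathcal V$ and integers $0\le a\le\ell$,
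$$\beta^a\xi=\xi'+\xi''\quad\Longrightarrow\quad|\beta^ag(\xi)-g(\xi')-g(\xi'')|\le3\Delta .\tag{3}$$
Moreover,
$$2g(y_n)\ge(\beta^{-\ell}-1)\Delta.\tag{4}$$

*Step 3: Follow the computation.* By (3), the ticket performs each operation up to its own resolution. By (4), that resolution is much smaller than the ticket's own final answer. Hence the answer is correct in relative terms, however small it is.

**Lemma 4.2 (Forced Cancellation).** The numbers $f_i=F(X_1(y_i))$, $1\le i\le n$, satisfy $0<f_i\le2^{-\Phi}$ and $f_{i+1}\le f_i/n$ for $i<n$.

*Step 4: Make the cancellations independent.* Each $f_i$ is a subset sum of row $o$ of $\tilde W$. Their separated scales force many of the subsets to be linearly independent. Each independent subset then costs a factor $2^{-\Phi}$ in probability.

**Lemma 4.3 (Rank).** Let $n\ge2$, $\mathbf m_1,\dots,\mathbf m_n\in\{0,1\}^k$ and $v\in\mathbb R^k$. Suppose that the numbers $f_i=\mathbf m_i\cdot v$ are positive and $f_{i+1}\le f_i/n$ for $i<n$. Then the $\mathbf m_i$ span a space of dimension at least $n/2$.

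**Upper bound.** For any $N,T\ge1$, put
$$R=\lceil2/u_{th}\rceil,\qquad b^+=\big\lceil(N+1)\log((N+1)RT)\big\rceil,\qquad \Phi^+=\Phi_\beta\big((N+1)T,\,b^+\big).$$

*Step 5: Replace the target by a robust equivalent.*

**Lemma 4.4 (Margin).** For each $w\in[-1,1]^N$ there is $w'\in[-3,3]^N$ with the following property. Every $w''$ with $\|w''-w'\|_\infty\le2^{-\Phi^+-2b^+}$ produces the same spikes as $w$ on all inputs of length $T$.

*Step 6: Realize the robust weights by subset sums.*

**Lemma 4.5 (Layer Emulation).** Let $\gamma,\delta\in(0,1)$. Consider a random pair of layers with at most $M$ inputs, at most $M$ outputs, and $k\ge CM\log(2M/(\gamma\delta))$ virtual neurons. With probability at least $1-\delta$, the following holds for every weight matrix with entries in $[-3,3]$. Some pruning of the pair acts exactly as one LIF layer whose weights are entrywise within $\gamma$ of that matrix.

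**Theorem 4.6 (Width of Exact Tickets).**

(a) Let $N\ge C$ and $T\ge C\log^2N$. There is a one-layer target that has an exact ticket with probability at most $2\beta^{\ell/2}$ whenever
$$k\le\min\Big\{\frac n8\,\Phi_\beta(n\ell,n),\ 2^{cT/\log N}\Big\}.$$

(b) Let $N,T,L\ge1$, $\delta\in(0,1)$ and $k\ge CN\big(\Phi^++b^++\log(L/\delta)\big)$. With probability at least $1-\delta$, the large network contains an exact ticket for every $L$-layer target.

In the range of (a), inequality (1) gives $b^+=O(NT)=O(\Phi^+)$. This yields the informal statement in Section 1.

## 5 Width as a Function of the Decay Factor

We now insert classical estimates for $\Phi_\beta$. Appendix D gives their proofs or precise sources, and proves the two theorems of this section.

**Lemma 5.1.** Let $d\ge2$ and $b\ge1$ be integers.

1. If $\beta$ is transcendental, then $\Phi_\beta(d,b)\ge(d-1)b-\log\frac1{1-\beta}$.
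2. If $\beta$ is rational with reduced denominator $q$, then $(d-1)\min\{b,\log q\}-\log\frac1{1-\beta}\le\Phi_\beta(d,b)\le d\log q$.
3. For almost every $\beta$, we have $\Phi_\beta(d,b)\le C_\beta\,d(b+\log d)$ for all $d,b$.
4. If $\beta=e^{-1/\tau}$ with $\tau>0$ algebraic, then $\beta$ is transcendental and $\Phi_\beta(d,b)\le C_\beta\,d^2(b+d)$.

**Theorem 5.2 (Beyond the Counting Bound).** Let $N\ge C$ and $T\ge C\log^2N$. Then $k_\beta(N,T)\ge cN^3T$ for every transcendental $\beta$. The following two-sided bounds also hold.

| Decay factor | Lower bound | Upper bound |
|---|---|---|
| Almost every $\beta$ | $cN^3T$ | $C_\beta N^3T\log(NT)$ |
| $e^{-1/\tau}$, $\tau$ algebraic | $cN^3T$ | $C_\beta N^4T^3$ |
| Rational, reduced denominator $q$ | $cN^2T\min\{N,\log q\}$ | $CN^2T\log q$ |

The constants in the last row do not depend on $q$. The effect is therefore present at finite precision: up to $N$ bits, the width is of order $N^2T$ times the number of bits of the decay factor.

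Say that $\beta$ has *finite type* if $\Phi_\beta(d,d)$ is bounded by a polynomial in $d$. Algebraic numbers have finite type by Liouville's inequality. For transcendental numbers this is the usual notion of finite transcendence type [16].

**Theorem 5.3 (When Polynomial Width Suffices).**

(a) $k_\beta(N,T)$ is bounded by a polynomial in $N$ and $T$ if and only if $\beta$ has finite type.

(b) There is a dense $G_\delta$ set of $\beta\in(0,1)$ such that, for each sufficiently large fixed $N$, we have $k_\beta(N,T)\ge2^{cT/\log N}$ for infinitely many $T$.

For an explicit example without polynomial width, take $\beta=\sum_j2^{-a_j}$, where $a_1=1$ and $a_{j+1}=2^{a_j}$. The polynomial $2^{a_j}z-\lfloor2^{a_j}\beta\rfloor$ shows that $\Phi_\beta(2,a_j+1)\ge2^{a_j}-a_j-1$.

## 6 Polynomial Width from Logarithmic Depth

**Discussion.** The hard target is not hard to describe: like every target layer, it can be specified by $O(N^3T)$ bits. The difficulty is that, with one virtual layer, the output neuron must combine distant blocks through its own leak. A deeper network can first recover the input history as Boolean signals and then process it digitally.

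**Theorem 6.1 (Deep Exact Tickets).** Let $\beta\in(0,1)$ be arbitrary. Consider a fully connected LIF network with independent uniform $[-1,1]$ weights, $N$ inputs and $N$ outputs. Give it $CL\lceil\log(2T)\rceil$ layers, for a suitable even integer $C$, and hidden width at least $(2NT)^C\log(2L/\delta)$. With probability at least $1-\delta$, it contains an exact ticket for every $L$-layer target.

The proof is in Appendix E. For the decay factors and horizons in Theorem 5.3(b), the same targets need exponential width at depth two and only polynomial width at depth $O(\log T)$.

## 7 Conclusions

In the architecture of [1], the spiking SLTH extends to all targets and all inputs at polynomial width exactly when the decay factor has finite type. For almost every decay factor, the required width is $N^3T$ up to a logarithmic factor.

These are worst-case results for specially designed targets. They do not contradict the single-input theorem of [1], and they say nothing about typical trained weights. The lower bounds assume zero reset and $T\ge C\log^2N$. We leave open the remaining logarithm, the exact order for $e^{-1/\tau}$, and whether constant depth suffices in Theorem 6.1.

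## A Notations

| Symbol | Definition |
|---|---|
| $N,L,T$ | Target width, target depth, number of timesteps |
| $\beta,u_{th}$ | Decay factor, firing threshold |
| $k$ | Width of the virtual layer |
| $V,\tilde W$; $A,B$ | Random weights; their masks |
| $\Phi_\beta(d,b)$ | Transcendence measure |
| $\ell,\epsilon$ | Maximal block length, stability margin |
| $F,\hat F$ | Contribution of a block to the ticket and to the target |
| $\mathcal V$ | Values occurring in the stored computation |
| $\Delta$ | Resolution of the ticket |

## B Proofs of Block Modeling

**Proof of Lemma 3.3.** We may assume that masks vanish on the leftover inputs. Put $r=\lceil\log_{3/2}(4k\ell)\rceil$. Call a mask row *light* if its support meets fewer than $r$ channels, and *heavy* otherwise. We define two events that depend only on $V$.

Event $\mathbb E_1$ is that $|\zeta\cdot v|>2\epsilon$ for every row $v$ of $V$ and every nonzero $\zeta\in\{-1,0,1\}^N$ with at most $3r$ nonzero entries. Each $\zeta\cdot v$ has density at most $1/2$. So $\mathbb E_1$ fails with probability at most $2\epsilon k(2N+1)^{3r}$.

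Call an encoding *bad* if some row of $V$, under some light mask row, comes within $\epsilon$ of the threshold on it. Event $\mathbb E_2$ is that fewer than half the encodings of each listed block are bad.

Fix an encoding and a mask row. Every potential of the neuron equals one of at most $\ell^2$ linear forms $\sum_i c_iv_i$, indexed by the current time and the last reset. The coefficients of these forms do not depend on $v$.

- If $\max_i|c_i|<u_{th}/(2N)$, the form is less than $u_{th}/2<u_{th}-\epsilon$.
- Otherwise, it is within $\epsilon$ of $u_{th}$ with probability at most $2N\epsilon/u_{th}$.

There are at most $(N+1)^{3r}$ light mask rows. By Markov's inequality and a union bound over blocks, $\mathbb E_2$ fails with probability at most
$$2N^2\ell\cdot k(N+1)^{3r}\ell^2\cdot 2N\epsilon/u_{th}.$$

The two failure probabilities sum to at most $2^{O(\log N\cdot\log(k\ell))}\beta^\ell$. Our hypotheses give $\log N\log k\le c\ell$ and $\log N\log\ell\le2\ell/\sqrt C$. For small $c$ and large $C$, the sum is therefore at most $\beta^{\ell/2}$.

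Assume both events. Fix any mask $A$ and a listed block, and encode the block's entries independently and uniformly at random. By $\mathbb E_2$, the light rows violate stability with probability less than $1/2$.

Now fix a heavy row and a time $t$. Choose $r$ channels that meet the row's support. Condition on the whole encoding except these $r$ triples at time $t$. Then $u^t$ is a constant plus $v\cdot x$, where $x\in\{0,1\}^N$ is the unpruned part of those triples.

By $\mathbb E_1$, at most one value of $x$ gives $|u^t-u_{th}|\le\epsilon$. In each of the two lists in Definition 3.2, every coordinate takes each value with probability at most $2/3$. Thus any given $x$ has probability at most $(2/3)^r\le1/(4k\ell)$.

A union bound over heavy rows and times contributes at most $1/4$. So the random encoding is stable with positive probability. ∎

**Proof of Lemma 3.4.** The state of a virtual neuron always has absolute value at most $N/(1-\beta)$. The neuron does not fire during silence, and after $\ell$ silent steps its state has absolute value at most $\epsilon$.

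Compare its run on the next block with the run from state zero. As long as their earlier spikes agree, their potentials differ by at most $\epsilon$. By stability, their next spikes also agree. Hence each block produces the same virtual spikes as it does in isolation.

An output neuron that has not fired holds the discounted sum of its inputs, which gives the formula. The same observation applies directly to the target. ∎

## C Proofs of the Width Bounds

**Proof of Lemma 4.1.** In a probe, block $\nu$ lies between $3\nu\ell$ and $(3\nu+2)\ell-1$ steps before $T$. So the blocks fit into $T\ge11\ell$ steps and are separated by at least $\ell$ silent steps. The target does not fire before time $T$, and hence neither does the ticket. Put
$$\hat U=\beta^{a_1}\xi_1-\beta^{a_2}\xi_2-\beta^{a_3}\xi_3,\qquad U=\sum_{\nu}\beta^{a_\nu}g_\nu(\xi_\nu).$$
By Lemma 3.4, the final potentials of the target and the ticket are $\hat F(\Theta_\pm)+\lambda\hat U$ and $F(\Theta_\pm)+U$. Here $\hat F(\Theta_+)=u_{th}$ and $\hat F(\Theta_-)=u_{th}-\lambda\beta^\ell y_n$.

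Write $\Delta_+=F(\Theta_+)-u_{th}$ and $\Delta_-=u_{th}-F(\Theta_-)$, so that $\Delta=\Delta_++\Delta_-$. Agreement of the final spikes says that
$$\hat U\ge0\iff U\ge-\Delta_+,\qquad\qquad \hat U\ge\beta^\ell y_n\iff U\ge\Delta_- .\tag{5}$$
Taking all $\xi_\nu=0$ gives $\Delta_+\ge0$ and $\Delta_->0$. Thus $\Delta>0$, and $\hat U=0$ implies $|U|\le\Delta$.

Apply this with zero lags to $(\xi,\xi,0)$ and $(\xi,0,\xi)$. We get
$$|g(\xi)+g_\nu(\xi)|\le\Delta\qquad(\nu=2,3).\tag{6}$$
If $\beta^a\xi=\xi'+\xi''$, the probe $(\xi,\xi',\xi'')$ with lags $(a,0,0)$ gives $|\beta^ag(\xi)+g_2(\xi')+g_3(\xi'')|\le\Delta$. Together with (6), this proves (3).

Finally, apply (5) to $(y_n,0,0)$ with $a_1=\ell$, and to $(0,y_n,0)$ with $a_2=\ell$. These give $\beta^\ell g(y_n)\ge\Delta_-$ and $\beta^\ell g_2(y_n)<-\Delta_+$. Hence $g(y_n)-g_2(y_n)\ge\beta^{-\ell}\Delta$. Adding $g(y_n)+g_2(y_n)\ge-\Delta$ proves (4). ∎

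**Proof of Lemma 4.2.** Let $\operatorname{err}(\xi)=g(\xi)-g(1)\xi$. This function also satisfies (3), and it vanishes at $0$ and $1$.

The relation $\beta\cdot\beta^{t-1}=\beta^t+0$ gives $|\operatorname{err}(\beta^t)|\le3t\Delta$ for $t<d$, by induction. So if two elements of $\mathcal V$ differ by such a power, their errors differ by at most $3d\Delta$.

We pass from $\rho_j$ to $\rho_j+D_j(\beta)$ in at most $d$ such steps, all within $\mathcal V$. The relation $\rho_j+D_j(\beta)=\rho_{j+1}+\rho_{j+1}$ then gives
$$2|\operatorname{err}(\rho_{j+1})|\le|\operatorname{err}(\rho_j)|+3d^2\Delta+3\Delta .$$
By induction, $|\operatorname{err}(\rho_j)|\le6d^2\Delta$ for all $j$.

Next, $y_0=\rho_n$ and $\beta^\ell y_{i-1}=y_i+0$. Hence $|\operatorname{err}(y_i)|\le\beta^\ell|\operatorname{err}(y_{i-1})|+3\Delta$. Since $\beta^\ell\le1/2$, we obtain $|\operatorname{err}(y_i)|\le6d^2\Delta$ for all $i\le n$.

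By (2) and (4), $g(y_n)\ge18d^2\Delta$. Therefore $g(1)y_n\ge12d^2\Delta$, and in particular $g(1)>0$. Since $y_i\ge y_n$, it follows that
$$\tfrac12g(1)y_i\le g(y_i)\le\tfrac32g(1)y_i\qquad(1\le i\le n).$$
Dividing by $\beta^{3\ell}$ gives $\frac12fy_i\le f_i\le\frac32fy_i$, where $f=F(X_1(1))>0$. The block $X_1(1)$ has one column, so $f\le k$. Using (2) again,
$$0<f_i\le\tfrac32k\beta^\ell\,2^{-n-\Phi}\le2^{-\Phi},\qquad f_{i+1}\le3\beta^\ell f_i\le f_i/n .\qquad∎$$

**Proof of Lemma 4.3.** We have $(n-1)\sum_{j>i}f_j<f_i$. So the $n^n$ vectors $\sum_ic_i\mathbf m_i$ with $c_i\in\{0,\dots,n-1\}$ have distinct inner products with $v$, and are themselves distinct.

If the span has dimension $r$, some $r$ coordinates determine every vector in it. Each coordinate of our vectors is an integer in $[0,n^2)$. Hence $n^{2r}\ge n^n$. ∎

**Proof of Lemma 4.4.** Let $\mathcal P$ be the set of vectors $(p_1(\beta),\dots,p_N(\beta))$, where the $p_i$ are polynomials of degree less than $T$ with coefficients in $\{0,1\}$. Every potential has the form $p\cdot w$, where $p\in\mathcal P$ is determined by the input, the current time and the last reset. By induction on time, the neuron's spikes are determined by the set $\mathcal P_+=\{p\in\mathcal P:p\cdot w\ge u_{th}\}$.

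(At most $2^{NT}$ hyperplanes in $\mathbb R^N$ have $2^{O(N^2T)}$ sign patterns. This gives the count of target layers quoted in Section 1.)

Maximize $\mu$ over $(x,\mu)\in[-R,R]^N\times[0,1]$ subject to
$$p\cdot x\ge1+\mu\quad(p\in\mathcal P_+),\qquad p\cdot x\le1-\mu\quad(p\in\mathcal P\setminus\mathcal P_+).$$
Taking $x=(1+\eta)w/u_{th}$ with small $\eta>0$ shows that the optimum is positive. It is attained at a vertex.

By Cramer's rule, the optimum is $\mu=Q_1(\beta)/Q_2(\beta)$ for two determinants of order $N+1$. Their entries are integer polynomials of degree less than $T$ whose absolute coefficients sum to at most $RT$. So each $Q_i$ has degree less than $(N+1)T$, and its absolute coefficients sum to at most $(N+1)!\,(RT)^{N+1}<2^{b^+}$. Since $Q_1(\beta)\ne0$, we get $\mu\ge2^{-\Phi^+-b^+}$.

Set $w'=u_{th}x$, which lies in $[-3,3]^N$. The permitted perturbation changes each $p\cdot w'$ by at most $NT\,2^{-\Phi^+-2b^+}<u_{th}\mu$. It therefore preserves $\mathcal P_+$. ∎

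**Proof of Lemma 4.5.** We use Lueker's theorem [7], in the form stated in [5]. If $m\ge C\log(2/\min\{\gamma,\delta\})$, then with probability at least $1-\delta$, every point of $[-\frac12,\frac12]$ is within $\gamma$ of a subset sum of $m$ independent uniform $[-1,1]$ variables.

Assign $\lfloor k/M\rfloor$ virtual neurons to each input, and prune their other incoming weights. A neuron whose remaining weight is at least $u_{th}$ copies its input exactly. By a Chernoff bound, except with probability $\delta/2$, every input has at least $(1-u_{th})\lfloor k/M\rfloor/4$ copies. Discard the other virtual neurons.

Split the copies of each input into six groups of nearly equal size. For each group and each output, apply Lueker's theorem to the outgoing weights, with parameters $\gamma/6$ and $\delta/(12M^2)$. Each group then supplies one sixth of the desired weight, up to error $\gamma/6$. ∎

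**Proof of Theorem 4.6.** (a) Use the target of Step 1. Condition on a matrix $V$ satisfying the conclusion of Lemma 3.3. For each $A$, fix stable encodings of all blocks, depending only on $(V,A)$.

Fix masks $(A,B)$ and an output neuron $o$. Each $X_1(y_i)$ has one column. Hence $f_i=\mathbf m_i\cdot\tilde W_o$, where $\mathbf m_i\in\{0,1\}^k$ is the entrywise product of $B_o$ and the virtual spike vector. The vectors $\mathbf m_i$ do not depend on $\tilde W$.

If their rank is below $n/2$, Lemmas 4.2 and 4.3 show that $(A,B)$ is not an exact ticket for any $\tilde W$.

Otherwise, choose $r=\lceil n/2\rceil$ of these vectors and $r$ coordinates on which they form a nonsingular matrix. Its determinant is a nonzero integer. Conditionally on the other coordinates of $\tilde W_o$, the corresponding $r$ numbers $f_i$ therefore have joint density at most $2^{-r}$. They all lie in $(0,2^{-\Phi}]$, as Lemma 4.2 requires, with probability at most $2^{-n\Phi/2}$.

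The $N$ rows of $\tilde W$ are independent, and there are $2^{2kN}$ pairs of masks. For $k\le n\Phi/8$, an exact ticket thus exists with conditional probability at most
$$2^{2kN-Nn\Phi/2}\le2^{-Nn\Phi/4}\le\beta^{\ell/2},$$
where the last step uses (1). Adding the failure probability of Lemma 3.3 proves (a).

(b) Apply Lemma 4.4 to every target neuron. Apply Lemma 4.5 to every pair of layers, with $M=N$, tolerance $\gamma=2^{-\Phi^+-2b^+}$ and failure probability $\delta/L$. Each pruned pair agrees with its target layer on all inputs of length $T$, so the compositions also agree. ∎

## D Proofs for Section 5

**Proof of Lemma 5.1.** *Parts 1 and 2.* Put $m=2^b$ in the transcendental case and $m=\min\{2^b,q\}$ in the rational case. Consider the $m^d$ polynomials of degree less than $d$ with coefficients in $\{0,\dots,m-1\}$. They take distinct values at $\beta$. In the rational case this is because $q$ divides the leading coefficient of every nonzero integer polynomial vanishing at $\beta$.

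These values lie in $[0,(m-1)/(1-\beta)]$, so two of them differ by at most $m^{1-d}/(1-\beta)$. This gives both lower bounds. The upper bound in part 2 holds because $q^{d-1}P(\beta)$ is an integer.

*Part 3.* Estimates of this kind are classical; see [17, Chapter 8]. We include a proof.

For $Q=a\prod_i(z-\alpha_i)$ of degree $m$, let $\mathsf M(Q)=|a|\prod_i\max\{1,|\alpha_i|\}$ be its Mahler measure. It is multiplicative, at least $1$ for nonzero integer polynomials, and at most the sum of the absolute coefficients. Mahler [18] proved two inequalities:

- Every complex $Q$ satisfies $|\operatorname{disc}Q|\le m^m\mathsf M(Q)^{2m-2}$.
- Distinct roots of a squarefree integer $Q$ are at distance at least $\sqrt3\,m^{-(m+2)/2}\mathsf M(Q)^{1-m}\ge(m\mathsf M(Q))^{-m}$.

Let $\alpha$ be a root of a squarefree integer $Q$. The first inequality and the identity $\operatorname{disc}Q=Q'(\alpha)^2\operatorname{disc}\big(Q/(z-\alpha)\big)$ give
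$$|Q'(\alpha)|\ge(m\mathsf M(Q))^{-m}.$$
This is also trivially true for $m=1$.

Assign a primitive irreducible $Q$ of degree $m\ge1$ to class $(m,s)$, where $s=\lceil\log(2m\mathsf M(Q))\rceil\ge1$. Apply the separation bound to one polynomial of this class, or to a product of two coprime ones. It shows that distinct roots from the class are at least $2^{-4ms}$ apart. So at most $25\cdot2^{8ms}$ of them lie in the disc $|z|\le2$.

The set of $\beta\in(0,1)$ within $2^{-9ms}$ of such a root therefore has measure at most $50\cdot2^{-ms}$. These measures are summable over $(m,s)$. By Borel–Cantelli, almost every $\beta$ is transcendental and satisfies $|\beta-\alpha|\ge2^{-C_\beta ms}$ for every class and every root $\alpha$ from that class.

Let $\alpha$ be the root of $Q$ nearest to $\beta$. Every other root $\alpha'$ satisfies $|\alpha-\alpha'|\le2|\beta-\alpha'|$. After enlarging $C_\beta$,
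$$|Q(\beta)|\ge2^{1-m}|Q'(\alpha)|\,|\beta-\alpha|\ge2^{-C_\beta ms}.$$

Now factor a polynomial $P$ from Definition 3.1. The degrees of its irreducible factors, counted with multiplicity, sum to less than $d$. Each factor has Mahler measure at most $d2^b$, and hence $s\le b+2\log d+2$. Multiplying the bounds proves part 3.

*Part 4.* We use a result of Cijsouw, in the form of [19, Theorem 6(2)]. For nonzero algebraic $\theta$ there is a constant $\gamma_\theta$ such that
$$|P(e^\theta)|\ge\exp\{-\gamma_\theta d^2(\ln\Lambda+d)\}$$
for every nonzero $P\in\mathbb Z[z]$ of degree at most $d$ whose absolute coefficients sum to at most $\Lambda$. Take $\theta=-1/\tau$ and $\Lambda=d2^b$. ∎

**Proof of Theorem 5.2.** We have $T/\log N\ge\max\{C\log N,\sqrt{CT}\}$. For large $C$, this gives $2^{cT/\log N}\ge N^3T$ and $2\beta^{\ell/2}<1/2$.

For the lower bounds, insert Lemma 5.1 into Theorem 4.6(a), with $d=n\ell=\Theta(NT)$ and $b=n=\Theta(N)$. For the upper bounds, insert it into Theorem 4.6(b), with $d=(N+1)T$ and $b=b^+=O(N\log(NT))=O(NT)$. ∎

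**Proof of Theorem 5.3.** (a) Finite type gives polynomial width by Theorem 4.6(b) and the monotonicity of $\Phi_\beta$.

Conversely, take $N=T=40m$ with $m$ large. Theorem 4.6(a) gives
$$k_\beta(40m,40m)\ge\min\{\Phi_\beta(m,m),\ 2^{cm/\log m}\}.$$
The second term is superpolynomial. If the left side is polynomially bounded, then so is $\Phi_\beta(m,m)$.

(b) Fix an integer $b\ge1$ and a point $x\in(2^{-b},1)$. The greedy expansion $1=\sum_{t\ge1}a_tx^t$ has integer digits $0\le a_t<2^b$, with $a_1\ge1$. The polynomials $1-\sum_{t\le m}a_tz^t$ tend to $0$ at $x$ and have derivative at most $-1$ on $(0,\infty)$. Their positive roots therefore tend to $x$. So roots of polynomials with $b$-bit coefficients are dense in $(2^{-b},1)$.

For such a polynomial $P$ and any integer $j>\deg P$, each root has a punctured neighborhood on which $0<|P|<2^{-2^j}$. Hence the open set
$$O_{b,m}=\{\beta\in(0,1):\ \Phi_\beta(j,b)>2^j\text{ for some integer }j\ge m\}$$
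is dense in $(2^{-b},1)$. By Baire's theorem, $\bigcap_{b,m}\big(O_{b,m}\cup(0,2^{-b})\big)$ is a dense $G_\delta$ subset of $(0,1)$.

Take $\beta$ in this set, and fix $N\ge C$ with $n\ge8$ and $2^{-n}<\beta$. Then $\Phi_\beta(j,n)>2^j$ for infinitely many $j$. For $T=11j$ we have $\ell=j$, so $\frac n8\Phi_\beta(n\ell,n)>2^{T/11}$. Theorem 4.6(a) finishes the proof. ∎

## E Proof of Theorem 6.1

Rescale weights so that the threshold is $1$. A network has *margin* $\mu$ if, on every input of length $T$, all its potentials stay at distance at least $\mu$ from $1$.

For each target neuron $w$, we construct an equivalent network of depth $O(\log(2T))$ and size $(2NT)^{O(1)}$. Its weights lie in $[-2,2]$, and its margin is at least $2^{-(2NT)^{O(1)}}$. Let $t_1<t_2<\cdots$ be the non-silent steps of the input. No neuron fires at any other step.

*Boolean gates.* Weights equal to $2$ implement OR. Let $E$ be the OR of all inputs. Weights $(2,-2)$ on $(E,x)$ implement NOT $x$ at every non-silent step. These neurons always return to state zero and have margin $1$. By De Morgan's law, any Boolean circuit of unbounded fan-in can therefore be evaluated separately at each $t_j$.

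*Numbering the steps.* A neuron with the single weight $1-\beta^T/4$ fires on exactly every second input spike. Its potential is at most $1-\beta^T/4$ before that spike and at least $(1-\beta^T/4)(1+\beta^T)\ge1+\beta^T/2$ on it.

With Boolean gates, we can thus split a spike train into its odd-numbered and even-numbered spikes. Applying $\lceil\log T\rceil$ levels of splitting to $E$ gives signals $E_1,\dots,E_T$. The signal $E_j$ fires exactly at $t_j$, and never fires if there is no $j$-th non-silent step.

*Recovering the history.* For an input $i$, indices $j<j'$ and $0\le a<T$, define a neuron $K_{i,j,j',a}$. It has weight $1/2$ on $s_i\wedge E_j$ and weight $1-\beta^{a+1/2}/2$ on $E_{j'}$. Its potential at $t_{j'}$ is
$$1+\tfrac12\big(s_i^{t_j}\beta^{t_{j'}-t_j}-\beta^{a+1/2}\big).$$
It can fire only at $t_{j'}$, and it does so exactly when $s_i^{t_j}=1$ and $t_{j'}-t_j\le a$. Its margin is at least $\beta^T(1-\sqrt\beta)/2$. Put
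$$H_{i,0}=s_i,\qquad H_{i,a}=\bigvee_{j<j'}\big(K_{i,j,j',a}\wedge\neg K_{i,j,j',a-1}\big)\quad(1\le a<T).$$
At every non-silent step $t$, the signal $H_{i,a}$ equals $s_i^{t-a}$, where inputs before time $1$ are taken to be zero.

*Threshold tests.* For $0\le a'\le a<T$, let $\theta_{a,a'}$ indicate the inequality
$$\sum_{m=a'}^{a}\beta^{m-a'}\,w\cdot s^{t-m}\ge1 .$$
This is a threshold function of the $NT$ history bits $H$. Every threshold function of $m$ bits can be written as $\omega\cdot H\ge\vartheta$ with integers of absolute value at most $2^{O(m\log(2m))}$ [13].

Put $\kappa=1/(\|\omega\|_1+|\vartheta|+1)$. For each $j$, take a neuron with weights $\kappa\omega$ on the signals $H\wedge E_j$, and weight $1-\kappa(\vartheta-\frac12)$ on $E_j$. It receives input only at $t_j$, where its potential is $1+\kappa(\omega\cdot H-\vartheta+\frac12)$. So it computes $\theta_{a,a'}$ at that step, with margin at least $\kappa/2$. An OR over $j$ computes $\theta_{a,a'}$ at every non-silent step.

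*Resets.* Form a directed graph on $\{0,\dots,T\}$. Include the edge $a+1\to a'$ when $\theta_{a,a'}=1$ and $\theta_{a,a''}=0$ for all $a'<a''\le a$. This edge says that the target, if its state is zero after step $t-a-1$, next fires at step $t-a'$.

The state is zero after step $t-T\le0$. Hence the target fires at $t$ exactly when $0$ is reachable from $T$. Repeated Boolean squaring of the adjacency matrix, with loops added, decides this in depth $O(\log(2T))$ and polynomial size.

*Pruning.* Run these networks in parallel for each target layer, and compose them across layers. Insert one-input OR gates so that the result is layered and has exactly half the depth stated in the theorem. Its width is $M=(2NT)^{O(1)}$ and its margin is at least $\mu=2^{-(2NT)^{O(1)}}$. Both bounds are uniform over targets, and we pad every hidden layer to width $M$ with neurons whose weights are zero.

By induction on layers and time, changing each weight by at most $\mu/(2MT)$ changes no spike. Undo the rescaling. Then apply Lemma 4.5 to consecutive pairs of random layers, keeping $M$ neurons in each even hidden layer. Use tolerance $u_{th}\mu/(2MT)$, and divide the failure probability $\delta$ among the pairs. The required width is at most $(2NT)^C\log(2L/\delta)$. ∎
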